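# Superexponential lower bounds for two-connected networks with bounded rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of linear descriptions of the polytope of two-connected networks with rings of length at most $K$. We construct sets of $n$ points in the plane for which, with rounded Euclidean lengths, every description needs $2^{n^{4/3-o(1)}}$ inequalities, even when additional variables are allowed. Without ring constraints, $2^{O(n\log n)}$ inequalities suffice.

The lengths in these examples have about $n^{1/3}$ bits, and this is necessary. For integer lengths we give a formulation of size $(K+1)^{2n}\,2^{O(n\log^3 n)}$. Its exponent is optimal in the worst case, up to polylogarithmic factors, for $K$ between a fixed power of $n$ and $2^{n^{1/3}}$. Under the Exponential Time Hypothesis, and with costs that may differ from the lengths, exact algorithms also need time $2^{n^{4/3-o(1)}}$.

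## 1. Introduction

Let $G$ be a graph on $n$ nodes whose edges carry costs and lengths, and call a cycle of length at most $K$ a *ring*. The *Two-Connected Network with Bounded Rings (2CNBR) problem* asks for a cheapest set of edges such that

1. these edges form a two-connected spanning subgraph, and
2. each of them lies on a ring made of chosen edges.

The problem is due to Fortz, Labbé and Maffioli [13]. Fortz and Labbé [11] associated a set covering polytope $\mathcal P_{G,K}$ with it, found several families of facets, and used them to solve instances with rounded Euclidean lengths. Further families were found for unit lengths [12] and for two-edge connectivity [14].

We ask how large a complete description of $\mathcal P_{G,K}$ must be when additional variables are allowed. Following the work of Fiorini et al. [9], Rothvoss [20] proved that the traveling salesman polytope needs $2^{\Omega(n)}$ inequalities. That polytope is a face of $\mathcal P_{G,K}$ for complete $G$ and large $K$, and we know of no stronger earlier bound for 2CNBR. Connectivity alone cannot force much more, since all minimal two-connected networks can be listed with $2^{O(n\log n)}$ variables. The cut, node-partition and weighted partition families of [11] also have only $2^{O(n\log n)}$ members.

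We show that ring constraints raise the exponent to $n^{4/3-o(1)}$, already for points in the plane. For integer lengths and $n^{C}\le K\le 2^{n^{1/3}}$, where $C$ is a constant, we determine the worst-case exponent: it is $n\log K$ up to polylogarithmic factors.

The lower bound uses several known ideas. Grid lines serve as unique shortest paths, as in the distance preservers of Coppersmith and Elkin [7]. Many equations are packed into the digits of one knapsack constraint, as in [1, 19]. Values are routed through a Beneš network [4], and the hard polytopes are those of Göös, Jain and Watson [15]. The new step is to make $O(n)$ rings exchange $n^{4/3-o(1)}$ binary choices along an arbitrary bounded-degree graph.

The upper bound rests on a separator lemma for unions of shortest paths, proved with the random partitions of Călinescu, Karloff and Rabani [5]. The width of such unions was studied in [3, 6, 8], with bounds at least quadratic in the number of paths. Exact algorithms for a fixed number of length-bounded demands appear in [2].

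Section 2 states the results. Section 3 encodes stable sets by special systems of knapsack equations, and Section 4 realizes these systems in the plane. The upper bounds are proved in Section 5, and running times are treated in Section 6.

## 2. Formulations and their size

Graphs are simple, logarithms are binary, and $[a]:=\{0,\dots,a-1\}$. An *instance* consists of a graph $G=(V,E)$ with $n$ nodes, integer lengths $d_e\ge0$ and an integer $K\ge1$. It is *Euclidean* if $G$ is the complete graph on distinct rational points of the plane and each $d_e$ is the distance rounded to the nearest integer. For $W\subseteq V$, $\delta(W)$ is the set of edges with exactly one end in $W$.

For $F\subseteq E$, let $F_K$ be the set of edges that lie on a ring contained in $F$. We call $F$ *feasible* if $(V,F_K)$ is two-connected. As in [11],

$$\mathcal P_{G,K}:=\operatorname{conv}\{x^F: F\subseteq E\text{ is feasible}\},$$

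where $x^F$ is the incidence vector of $F$. For nonnegative costs, 2CNBR is linear optimization over $\mathcal P_{G,K}$.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. It does not increase when we pass to a face or to a projection.

**Proposition 1.** *Let $\mathcal F$ be a family of feasible sets that includes all minimal ones. Then*

$$\mathcal P_{G,K}=\{x\in[0,1]^E: x\ge y\text{ for some }y\in\operatorname{conv}\{x^F:F\in\mathcal F\}\}.$$

*In particular, $\operatorname{xc}(\mathcal P_{G,K})\le|\mathcal F|+2|E|$.*

*Proof.* Every feasible set contains a member of $\mathcal F$, which gives one inclusion. Supersets of feasible sets are feasible, so $\mathcal P_{G,K}$ is closed under raising coordinates within $[0,1]$. This gives the other. $\square$

A minimal two-connected graph has at most $2n$ edges, because each of its ears adds a node. This yields the bound $2^{O(n\log n)}$ in the absence of ring constraints. Our main result shows that rings require far more.

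**Theorem 1.** *There is a constant $C$ such that, for all sufficiently large $n$ and all $b$ with $\log n\le b\le(n/\log^2n)^{1/3}$, some Euclidean instance with $n$ nodes and $K\le2^{Cb}$ satisfies*

$$\operatorname{xc}(\mathcal P_{G,K})\ge2^{\Omega(nb/\log^2n)}.$$

*For the largest $b$, this bound is $2^{\Omega(n^{4/3}/\log^{8/3}n)}$.*

Let $\operatorname{pres}(n)$ be the largest number of edges in a union of at most $4n$ shortest paths, over all $n$-node graphs with positive lengths and unique shortest paths. Coppersmith and Elkin [7] proved that it is $\Omega(n^{4/3})$ and $O(n^{3/2})$. Lin [17] improved the upper estimate by a factor $\sqrt{\log n/\log\log n}$.

**Theorem 2.** *Every instance with $n$ nodes satisfies*

1. $\operatorname{xc}(\mathcal P_{G,K})\le(K+1)^{2n}\,2^{O(n\log^3n)}$;
2. $\operatorname{xc}(\mathcal P_{G,K})\le2^{O(\operatorname{pres}(n)\log n)}$.

Let $X(n,K)$ be the largest extension complexity of an instance with $n$ nodes and ring bound at most $K$. Taking $b=\min\{(\log K)/C,\ (n/\log^2n)^{1/3}\}$ in Theorem 1 gives the following.

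**Corollary 1.** *For sufficiently large $n$ and $n^C\le K\le2^{n^{1/3}}$,*

$$\Omega(n\log K/\log^3n)\le\log X(n,K)\le O(n\log K+n\log^3n).$$

By the second part of Theorem 2, raising the exponent $4/3$ for larger $K$ would require a polynomial improvement of the lower bound in [7].

## 3. Register systems

We first introduce systems of equations that rings will be able to enforce. Fix integers $w\ge1$ and $b\ge2$. An element $u=(q,s)$ of $\Phi:=[w]\times[b]$ is a *line*, with intercept $q$ and slope $s$. The elements of $\Omega:=\Phi\times[b]$ are *positions*.

**Definition 1 (Register system).** A register system of order $m$ consists of the following data.

1. There are $m$ *registers*. A register $R$ has a level $\lambda(R)\in[m]$, integer weights $\omega(R,t)$ for $t\in[b]$, and a binary variable $z(R,u,t)$ for each $(u,t)\in\Omega$.
2. There are at most $m$ *tests*. A test is a sequence $(R_1,\dots,R_h)$ of $h\le4$ registers with $\lambda(R_{j+1})=\lambda(R_j)+1$, together with shifts $\tau_1,\dots,\tau_h\in\mathbb Z\times\{-b,\dots,b\}$.
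3. A set $Z$ of variables is declared *free*. All other variables are fixed to zero.

A *row* $r$ consists of a test and a vector $u\in\mathbb Z^2$ with $u+\tau_j\in\Phi$ for all $j$. Its variables are the $hb$ variables written in

$$f_r(z):=\sum_{j=1}^h\sum_{t\in[b]}\omega(R_j,t)\,z(R_j,u+\tau_j,t).$$

Let $D$ be the directed multigraph on the registers to which each test contributes its own arcs $(R_j,R_{j+1})$. We require that

- (a) every free variable is a variable of some row;
- (b) every test is the only directed path in $D$ from its first register to its last.

A *solution* is a binary vector $z$, zero outside $Z$, with $f_r(z)=0$ for every row $r$.

The weights do not depend on the line, and a test can only compare lines that differ by a fixed shift. The following classical result allows us to overcome these restrictions.

**Lemma 1 (Beneš [4]).** *Every permutation of $\{0,1\}^k$ is a product of $2k-1$ permutations, each of which alters only one fixed coordinate. The factors can be found in time polynomial in $2^k$.*

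**Proposition 2.** *Let $w,b,\Delta$ be powers of two with $b\ge\max(\Delta,2)$. Let $H$ be a graph with $N$ nodes and maximum degree at most $\Delta$, where $\Delta N\le wb^2$.*

*Then one can construct, in time polynomial in $wb$, a register system of order $20\log(wb^2)+1$ with weights of absolute value at most $16^b$, whose solutions project, on $N$ of the variables, onto the incidence vectors of the stable sets of $H$.*

*Proof.* The proof has three steps.

*1. Routing.* Give the position $(q,s,t)$ the number $t+bs+b^2q$, which has $k:=\log(wb^2)$ binary digits. Changing a given digit from 0 to 1 is a translation by a fixed vector of $\mathbb Z^3$.

Split the numbers into consecutive blocks of size $\Delta$. Give each node of $H$ its own block, and place a *token* of that node on each position of the block. For each edge of $H$, reserve one token of each end, using no token twice.

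Choose a permutation of $\Omega$ that sends the two tokens of the $j$-th edge to the positions numbered $2j$ and $2j+1$, for $j\in[|E(H)|]$. Carry it out in $2k-1$ stages by Lemma 1. In one more stage, move each of the tokens at these numbers $2j+1$ to $2j$.

There are now $g:=2k$ stages. Stage $i$ has a vector $\theta_i=(\bar\theta_i,\theta_i')\in\mathbb Z^2\times\mathbb Z$, and each token moves by $\varepsilon\theta_i$ for its own $\varepsilon\in\{-1,0,1\}$. Tokens occupy distinct positions until the last stage, when exactly the two tokens of each edge meet.

*2. The system.* The registers are $X_0,\dots,X_g$, together with $I_i^\varepsilon,M_i^\varepsilon,J_i^\varepsilon$ for $1\le i\le g$ and $\varepsilon\in\{-1,0,1\}$. Their levels are

$$\lambda(X_i)=2i+3,\qquad\lambda(I_i^\varepsilon)=2i+\varepsilon-1,\qquad\lambda(M_i^\varepsilon)=2i+\varepsilon,\qquad\lambda(J_i^\varepsilon)=2i+\varepsilon+1.$$

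Stage $i$ has five tests:

- the *split* $(I_i^{-1},I_i^0,I_i^1,X_{i-1})$, with zero shifts;
- the three *moves* $(I_i^\varepsilon,M_i^\varepsilon,J_i^\varepsilon)$, with shifts $0,0,\varepsilon\bar\theta_i$;
- the *merge* $(J_i^{-1},J_i^0,J_i^1,X_i)$, with zero shifts.

We check (b). Each $X_i$ is a sink of $D$. A path that enters a register $M_i^\varepsilon$ or $J_i^\varepsilon$ can continue only through registers $J_i^{\varepsilon'}$ and $X_i$. This proves (b) for splits and merges. A path from $I_i^\varepsilon$ to $J_i^\varepsilon$ has two arcs, because of the levels, and its middle register can only be $M_i^\varepsilon$.

Put $\gamma_i(t):=4^{\,t+b(i\bmod2)}$ for $t\in[b]$, so that $\gamma_{i-1}$ and $\gamma_i$ take disjoint sets of values. For $i\ge1$ define

$$\omega(X_i,t)=\gamma_i(t),\qquad\omega(I_i^\varepsilon,t)=-\gamma_{i-1}(t),\qquad\omega(J_i^\varepsilon,t)=-\gamma_i(t),$$

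$$\omega(M_i^\varepsilon,t)=\gamma_{i-1}(t)+\gamma_i(t+\varepsilon\theta_i').$$

The last weight is taken to be zero if $t+\varepsilon\theta_i'\notin[b]$. Finally, $\omega(X_0,t):=\sum_{j\in[\Delta]}\gamma_0(t+j)$ if $\Delta$ divides $t$, and $\omega(X_0,t):=0$ otherwise.

In $X_0$, the variable at the first position of each node's block is free. Whenever a token moves from $\pi$ to $\pi'=\pi+\varepsilon\theta_i$ in stage $i$, the variables

$$z(I_i^\varepsilon,\pi),\quad z(M_i^\varepsilon,\pi),\quad z(J_i^\varepsilon,\pi'),\quad z(X_i,\pi')$$

are free. No other variable is free. Since $\pi,\pi'\in\Omega$, the move row containing the first three variables exists. Splits and merges have a row for every line, so (a) holds.

*3. The solutions.* Expand $f_r(z)$ in the powers $\gamma_i(t)$. Every coefficient is an integer between $-3$ and $1$. If the sum vanishes, its lowest nonzero coefficient would have to be divisible by 4. Hence $f_r(z)=0$ if and only if all coefficients vanish.

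The split and the merge of stage $i$ therefore say that, for all $\pi\in\Omega$,

$$z(X_{i-1},\pi)=\sum_\varepsilon z(I_i^\varepsilon,\pi),\qquad z(X_i,\pi)=\sum_\varepsilon z(J_i^\varepsilon,\pi).$$

In the split of stage 1, the left side is the variable of $X_0$ at the first position of the block of $\pi$. The moves say that

$$z(I_i^\varepsilon,\pi)=z(M_i^\varepsilon,\pi)=z(J_i^\varepsilon,\pi+\varepsilon\theta_i)$$

for every token that leaves $\pi$ with sign $\varepsilon$. Their other equations contain no free variable.

Thus each token carries the value of its node through all stages. The only restriction comes from the last merge, where the sum of the values of the two ends of an edge must equal a binary variable. This is exactly the stability condition. $\square$

## 4. Euclidean networks

Consider a path that takes $b$ steps, where a step of height $\sigma$ is charged $\sigma^2$. If it must rise by $bs$ in total, the cheapest way is to take all steps equal to $s$. A layered graph can therefore force one path for every line. These paths share nodes but not edges, so for $w=b^2$ about $b^3$ nodes carry $b^4$ variables. This is the source of the exponent $4/3$. The next proposition extends the idea to tests with shifts.

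**Proposition 3.** *There is a constant $C_0$ with the following property. Let a register system of order $m$ have weights of absolute value at most an integer $B\ge1$, and let $n\ge C_0mb(w+mb^2)$.*

*Then there is a Euclidean instance with $n$ nodes and $K\le(Bmwb)^{C_0}$ such that the convex hull of the solutions is affinely isomorphic to a face of $\mathcal P_{G,K}$. It can be constructed in time polynomial in $n$ and $\log B$.*

### 4.1. The core

After doubling the weights and $B$, we may assume that they are even. Put

$$Y:=[w+mb^2],\qquad\Gamma:=4bB+2,\qquad Q:=4\Gamma b|Y|,\qquad L:=32bQ^2.$$

A *cell* is a pair $(R,t)$ of a register and an index $t\in[b]$. Its *depth* is $\kappa:=b\lambda(R)+t$. For $y\in Y$ and $a\in\{0,1\}$, the cell has nodes

$$\mathrm{in}_{R,t}(y),\qquad\mathrm{left}_{R,t}(y,a),\qquad\mathrm{right}_{R,t}(y,a),\qquad\mathrm{out}_{R,t}(y).$$

We call $y$ the *ordinate* of such a node. The nodes are joined by five types of *links*.

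1. $\mathrm{in}_{R,t}(y)$ is linked to $\mathrm{left}_{R,t}(y,a)$, with length $L$.
2. For the variable $\nu=(R,(q,s),t)$, a link $e_\nu^a$ of length $L+\Gamma s^2$ joins $\mathrm{left}_{R,t}(q+\kappa s,a)$ to $\mathrm{right}_{R,t}(q+(\kappa+1)s,a)$. The link $e_\nu^1$ is present only if $\nu$ is free.
3. $\mathrm{right}_{R,t}(y,a)$ is linked to $\mathrm{out}_{R,t}(y)$, with length $L+a\,\omega(R,t)$.
4. For $t<b-1$, $\mathrm{out}_{R,t}(y)$ is linked to $\mathrm{in}_{R,t+1}(y)$, with length $L$.
5. For each test and each $j<h$, write $\tau_{j+1}-\tau_j=(\alpha,\beta)$. Then $\mathrm{out}_{R_j,b-1}(y)$ is linked to $\mathrm{in}_{R_{j+1},0}(y+\alpha+b\lambda(R_{j+1})\beta)$, with length $L+2\Gamma\beta y$, whenever both ordinates lie in $Y$.

All link lengths are even and lie in $[L-Q,L+Q]$.

Let $r$ be a row, and write $u+\tau_j=(q_j,s_j)$. For a binary vector $z$ that vanishes outside $Z$, let $P_r(z)$ be the path that crosses the cells $(R_1,0),\dots,(R_h,b-1)$ in order and uses $e_\nu^{z_\nu}$ for each variable $\nu$ of the row. This path exists, since at depth $\kappa=b\lambda(R_{j+1})$ the links of type 5 send $q_j+\kappa s_j$ to $q_{j+1}+\kappa s_{j+1}$.

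The path starts at an in-node $p_r$ and ends at an out-node $p_r'$, both independent of $z$. It has $4hb-1$ links. If $\Lambda_r$ is the length of $P_r(0)$, then $\Lambda_r\le17bL$, and

$$\text{the length of }P_r(z)\text{ is }\Lambda_r+f_r(z).\tag{1}$$

**Lemma 2.** *Every path of links from $p_r$ to $p_r'$ that is not of the form $P_r(z)$ is longer than $\Lambda_r$.*

*Proof.* Give the four kinds of nodes in a cell of depth $\kappa$ the ranks $4\kappa,\dots,4\kappa+3$. Every link joins consecutive ranks. A path along which the rank does not always increase has at least $4hb+1$ links. Its length exceeds $\Lambda_r$ by at least

$$(4hb+1)(L-Q)-(4hb-1)(L+Q)\ge2L-32bQ>0.$$

Suppose now that the rank always increases. The registers visited form a directed path in $D$. By (b), they are $R_1,\dots,R_h$, and the links of type 5 that are used belong to the test of $r$.

In cell $(R_j,t)$, let the path use a link of type 2 with slope $s_j+\xi_{j,t}$ and superscript $a_{j,t}$. Let $\eta_j$ be its ordinate on leaving $R_j$ minus the corresponding ordinate of $P_r(0)$, and put $\eta_0:=0$. Then $\eta_h=0$. Links of type 5 translate both paths equally, so

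$$\sum_t\xi_{j,t}=\eta_j-\eta_{j-1}.$$

The length of the path minus $\Lambda_r$ is therefore

$$\Gamma\sum_{j,t}\xi_{j,t}^2+2\Gamma\sum_{j=1}^hs_j(\eta_j-\eta_{j-1})+2\Gamma\sum_{j=1}^{h-1}(s_{j+1}-s_j)\eta_j+\sum_{j,t}a_{j,t}\,\omega(R_j,t).$$

The two middle sums cancel, by summation by parts. The last sum is at least $-4bB>-\Gamma$. The whole expression is thus positive unless all $\xi_{j,t}$ vanish, in which case the path is some $P_r(z)$. $\square$

### 4.2. Placing the nodes

Put $\mu:=\sqrt{2L\Gamma}$, so that $\mu|Y|\le L/2$. In every cell, place the left nodes of ordinate $y$ at $(0,\mu y)$, the right nodes at $(L,\mu y)$, and the in- and out-nodes at $(L/2,\mu y)$. Coinciding points will be separated at the end.

Each link of type 2 becomes an edge. Its Euclidean length is $\sqrt{L^2+2L\Gamma s^2}$, and

$$0\le L+\Gamma s^2-\sqrt{L^2+2L\Gamma s^2}\le\frac{Q^2}{2L}\le\frac14.$$

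The ends of any other link are at distance at most $L/2$, which is less than the length of the link. We replace such a link by two edges through a new node, placed so that each edge has exactly half that length.

The nodes defined so far are the *core nodes*. They lie within distance $2L$ of the origin. Put $K:=100bL$, and add the following.

- Two *hubs* $o,o'$ are placed at $(20bL,0)$. They are joined to each other and to all core nodes.
- For each row $r$, a *row node* $v_r$ is joined to $p_r$ and $p_r'$. It is placed at distance $(K-\Lambda_r)/2$ from both. This distance is an integer larger than $K/4$.

Each of the $mb$ cells accounts for $O(|Y|)$ nodes. Each test accounts for $O(|Y|)$ subdividing nodes and at most $wb$ row nodes. The total is $O(mb|Y|)$. To reach exactly $n$ nodes, we add core nodes at the origin that are joined only to the hubs. Call the resulting graph $G_0$.

Finally, move each node by less than $1/8$, to distinct points whose coordinates are multiples of $1/(100n)$. Let $G$ be the complete graph on these points, with rounded Euclidean lengths. Rounding gives every link and every edge at a row node its prescribed length. Edges between a hub and a core node have lengths in $[17bL,23bL]$, and $oo'$ has length zero.

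### 4.3. The face

The edges $e_\nu^0,e_\nu^1$ with $\nu\in Z$ are the *choice edges*. Let $E_0$ be the set of all other edges of $G_0$.

**Lemma 3.** *A set $F$ with $E_0\subseteq F\subseteq E(G_0)$ is feasible if and only if, for each row $r$, it contains a path $P_r(z)$ with $f_r(z)\le0$. Here $z$ may depend on $r$.*

*Proof.* Each core node forms a ring with the two hubs. Hence the core nodes and the hubs induce a two-connected subgraph of $(V,F_K)$. A row node has degree two. So $F$ is feasible exactly when every row node lies on a ring in $F$.

A ring through $v_r$ consists of the two edges at $v_r$ and a path from $p_r$ to $p_r'$ of length at most $\Lambda_r$. It contains no second row node, since four edges longer than $K/4$ would then occur. It contains no hub, since the path would then have length at least $34bL>\Lambda_r$. The claim follows from Lemma 2 and (1). $\square$

*Proof of Proposition 3.* Take the face of $\mathcal P_{G,K}$ on which $x_e=1$ for $e\in E_0$ and $x_e=0$ outside $G_0$. By (a) and Lemma 3, the inequalities

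$$x_{e_\nu^0}+x_{e_\nu^1}\ge1\qquad(\nu\in Z)$$

are valid on this face. Pass to the face where they are all tight, and put $z_\nu:=x_{e_\nu^1}$.

By Lemma 3, the vertices of the new face correspond to the binary vectors $z$, zero outside $Z$, with $f_r(z)\le0$ for all rows. Making these valid inequalities tight gives the required face.

The bound on $K$ follows from the definition of $L$. The coordinates are obtained by computing square roots to polynomially many digits. $\square$

### 4.4. The lower bound

Let $\operatorname{STAB}(H)$ denote the stable set polytope of $H$.

**Proposition 4.** *For each $\Delta$ there is a constant $C_1\ge1$ with the following property. Let $H$ have $N\ge2$ nodes and maximum degree at most $\Delta$, let $1\le b\le N$, and let*

$$n\ge C_1\Big(\frac Nb\log N+b^3\log^2N\Big).$$

*Then $\operatorname{STAB}(H)$ is a projection of a face of $\mathcal P_{G,K}$ for a Euclidean instance with $n$ nodes and $\log K\le C_1(b+\log N)$.*

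*Proof.* Round $\Delta$ and $b$ up to powers of two with $b\ge\max(\Delta,2)$. Let $w\ge1$ be the least power of two with $wb^2\ge\Delta N$. Then $w=O(N/b^2+1)$, and Proposition 2 gives a system with $m=O(\log N)$ and $B=16^b$. Apply Proposition 3. $\square$

*Proof of Theorem 1.* We use Theorem 1 of Göös, Jain and Watson [15]: there is a constant $\Delta$ such that, for all large $N$, some graph $H$ with $N$ nodes and maximum degree at most $\Delta$ has

$$\operatorname{xc}(\operatorname{STAB}(H))\ge2^{\Omega(N/\log N)}.$$

Apply Proposition 4 to this graph, with parameters

$$b':=\Big\lceil\frac b{8C_1}\Big\rceil,\qquad N:=\Big\lfloor\frac{nb'}{8C_1\log n}\Big\rfloor.$$

For large $n$ we have $b'\le b/(4C_1)$, $b'\le N$ and $\log N\le2\log n$. The number of nodes required is therefore at most $n/4+n/16$. Moreover $\log K\le3C_1b$, and $N/\log N=\Omega(nb/\log^2n)$. $\square$

The same bound holds for the polytope of networks with $F=F_K$. Indeed, by Proposition 1, a formulation of that polytope gives one of $\mathcal P_{G,K}$ with $2|E|$ more inequalities. The bound also holds for two-edge connectivity, since the proof of Lemma 3 applies unchanged.

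## 5. Upper bounds

We show that the rings of a feasible network can be chosen so that, in a suitable order of the nodes, few of their edges cross any initial cut. Two lemmas are needed.

**Lemma 4.** *Let $F$ be feasible. There are a two-connected spanning set $T\subseteq F$ with $|T|\le2n$, and rings $C_e\subseteq F$ with $e\in C_e$ for $e\in T$, such that the following holds. For some positive lengths $d'$ under which shortest paths in $(V,F)$ are unique, each $C_e$ consists of two disjoint shortest paths, possibly single nodes, and two edges.*

*Proof.* Let $T$ be a minimal two-connected spanning subset of $F_K$. Number the edges of $F$ from 1, and obtain $d'$ by adding $2^{-i}$ to the length of the $i$-th edge. Distinct edge sets then have distinct lengths.

For $e=uv\in T$, let $C_e$ be the $d'$-shortest cycle through $e$ in $F$. Its $d'$-length is less than $K+1$, so it is a ring. The path $P:=C_e-e$ is a shortest $u$–$v$ path in $F-e$.

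Let $P[u,a]$ be the longest initial part of $P$ of length at most $d'(P)/2$, and let $aa'$ be the next edge. No $u$–$a$ path avoiding $e$ is shorter than $P[u,a]$. A $u$–$a$ path using $e$ continues from $v$ in $F-e$, so it is longer than $d'(P[a,v])\ge d'(P)/2$. Thus $P[u,a]$ is a shortest path in $F$. The same argument applies to $P[a',v]$, whose length is also at most $d'(P)/2$. $\square$

**Lemma 5.** *In a connected graph with positive lengths, let $P_1,\dots,P_k$, $k\ge2$, be shortest paths that cover all nodes. Let $S$ be a set of at least two nodes. Then the node set has a partition such that*

1. *each part contains at most $|S|/2$ nodes of $S$;*
2. *the paths have $O(k\log k)$ edges joining different parts, counted with multiplicity.*

*Proof.* Let $\rho$ be the least radius for which a closed ball $\mathrm B(v,\rho)$ around some node $v$ contains more than half of $S$. Then $\rho>0$.

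If $P_j$ meets $\mathrm B(v,2\rho)$, let $P_j'$ be its subpath between its first and last nodes in that ball. This subpath is a shortest path, so its length is at most $4\rho$. Choose at most 16 *centers* among its nodes so that every node of $P_j'$ is within distance $\rho/4$ of one of them. Then every node of $\mathrm B(v,2\rho)$ is within $\rho/4$ of one of at most $16k$ centers.

Choose, independently and uniformly, radii $\rho_0\in[\rho,2\rho]$ and $\rho_1\in[\rho/2,\rho)$ and an order of the centers. The nodes outside $\mathrm B(v,\rho_0)$ form the *outer part*. Every other node joins the part of the first center within distance $\rho_1$ of it. The outer part misses $\mathrm B(v,\rho)$, and each other part lies in a ball of radius less than $\rho$. This proves the first property.

Consider an edge $aa'$ of length $\ell$. It has exactly one end in the outer part with probability at most $\ell/\rho$.

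If it joins two other parts, then the first center within $\rho_1$ of $\{a,a'\}$ is within $\rho_1$ of only one end. Sort the centers by distance to $\{a,a'\}$. For the $i$-th center to play this role, $\rho_1$ must lie in a fixed interval of length at most $\ell$, and this center must precede the $i-1$ centers sorted before it. The probability is at most $2\ell/(i\rho)$.

Summing over $i$, the edge joins different parts with probability $O(\ell\log k/\rho)$. Each $P_j'$ therefore contributes $O(\log k)$ edges in expectation. Of the remaining edges of $P_j$, all but at most two lie inside the outer part. Some outcome thus has the second property. $\square$

*Remark.* If the paths also cover all edges, deleting the ends of the cut edges gives a balanced separator of size $O(k\log k)$ for every $S$. By the standard relation between such separators and treewidth [10, Section 11.2], the graph has treewidth $O(k\log k)$. This matches the lower bound of Chen et al. [6] and improves their quadratic upper bound.

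*Proof of Theorem 2.* For a feasible set $F$, the union of the rings in Lemma 4 is feasible. It has at most $\operatorname{pres}(n)+4n$ edges. So there are $2^{O(\operatorname{pres}(n)\log n)}$ minimal feasible sets, and Proposition 1 gives the second part. We prove the first part in three steps.

*1. An order of the nodes.* The paths of Lemma 4 number at most $4n$, and they cover $V$. Apply Lemma 5 in $(V,F)$ with $S=V$. Repeat with the trace on $S$ of each part as the new set $S$, always in the whole graph, until singletons remain. Order $V$ so that every set in this recursion is an interval.

Let $W$ be an initial segment. The sets of the recursion that meet both $W$ and $V\setminus W$ form a chain with at most $\log n$ members. The ends of any edge in $\delta(W)$ are separated by the partition of one of these members. Counting also the two extra edges of each ring, we obtain

$$\sum_{e\in T}|C_e\cap\delta(W)|\le\Psi,\tag{2}$$

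for a bound $\Psi=O(n\log^2n)$ that depends only on $n$.

*2. An acyclic digraph.* A *state* is a tuple $(T,W,(A_e,\ell_e)_{e\in T})$, where

- $T\subseteq E$ is two-connected and spanning, with $|T|\le2n$;
- $W\subseteq V$, and the sets $A_e\subseteq\delta(W)$ satisfy $\sum_e|A_e|\le\Psi$;
- $\ell_e\in\{0,\dots,K\}$.

For $v\notin W$, an arc leads from this state to a state $(T,W\cup\{v\},(A_e',\ell_e'))$ if the following hold for every $e\in T$, with $N_e:=A_e'\cap\delta(\{v\})$:

- $A_e'\setminus\delta(\{v\})=A_e\setminus\delta(\{v\})$;
- $|A_e\cap\delta(\{v\})|+|N_e|$ is even;
- $\ell_e'=\ell_e+d(N_e)$;
- $e\in N_e$ if $e$ joins $v$ to a node outside $W\cup\{v\}$.

The *label* of this arc is $\bigcup_eN_e$. Sources are the states with $W=\emptyset$ and all $\ell_e=0$. Sinks are the states with $W=V$.

There are $2^{O(n\log n)}$ choices of $(T,W)$ and at most $(n^3+1)^\Psi$ choices of $(A_e)$. The numbers $\ell_e'$ are determined by the other data of an arc. Hence there are at most $(K+1)^{2n}2^{O(n\log^3n)}$ states and arcs.

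*3. The formulation.* Consider a path from a source to a sink. Its labels are disjoint, since an edge can appear only when its first end is added to $W$.

For $e\in T$, the union of the sets $N_e$ along the path contains $e$, has all degrees even, and has length at most $K$. It therefore contains a ring through $e$. So the union of the labels is feasible. Conversely, by (2), every feasible set contains the union of the labels of such a path.

By flow decomposition and Proposition 1, $\mathcal P_{G,K}$ is the set of $x\in[0,1]^E$ such that

$$x\ge\sum_a\varphi_a\,x^{\mathrm{label}(a)}$$

for some unit flow $\varphi$ from the sources to the sinks. This is the usual passage from a dynamic program to a formulation [18]. It uses one inequality per arc and $O(n^2)$ others. $\square$

## 6. Algorithmic aspects

The same constructions apply to running times. In this section costs are nonnegative integers, which need not equal the lengths, and factors polynomial in the input size are omitted.

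The Exponential Time Hypothesis (ETH) states that, for some $\epsilon>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\epsilon N})$. By the sparsification lemma [16] and the usual reduction, it implies that, for some constant $\Delta$, the stability number $\alpha(H)$ of $N$-node graphs of maximum degree at most $\Delta$ cannot be computed in time $2^{o(N)}$.

**Theorem 3.** *The 2CNBR problem with integer lengths can be solved in time $(K+1)^{2n}2^{O(n\log^3n)}$, and also in time $2^{O(n^{3/2}\log n)}$.*

*Under ETH, it can be solved neither in time $2^{o(n^{4/3}/\log^{5/3}n)}$ nor in time $K^{o(n/\log n)}$, even on Euclidean instances with arbitrary costs.*

*Proof.* For the first algorithm, find a shortest source–sink path in the digraph of Section 5, where an arc costs as much as its label. For the second, test all sets of $O(n^{3/2})$ edges.

For the lower bounds, apply the construction of Proposition 4 to $H$ with $b:=\lceil(N/\log N)^{1/4}\rceil$. It takes polynomial time and gives

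$$n=\Theta(N^{3/4}\log^{5/4}N),\qquad\log K=O(b).$$

Let $|z|_H$ be the sum of the $N$ free variables of $X_0$, and define the integers $\psi_\nu$ by

$$\psi(z)=\sum_{\nu\in Z}\psi_\nu z_\nu:=-(N+1)\sum_rf_r(z)-|z|_H.$$

Consider binary vectors $z$ with $f_r(z)\le0$ for all $r$. If one of these inequalities is strict, then $\psi(z)>0$. Otherwise $z$ is a solution, and $-\psi(z)$ is the size of its stable set. The minimum of $\psi$ over these vectors is thus $-\alpha(H)$.

Put $\Theta:=1+\sum_\nu|\psi_\nu|$. Give cost $\Theta$ to $e_\nu^0$ and cost $\Theta+\psi_\nu$ to $e_\nu^1$, for $\nu\in Z$. Edges of $E_0$ cost zero, and edges outside $G_0$ cost $\Theta(|Z|+1)$.

The network given by $z=0$ costs $\Theta|Z|$. A network that uses an edge outside $G_0$, or more than $|Z|$ choice edges, costs more. We may add $E_0$ to any network at no cost. By (a) and Lemma 3, an optimal network therefore has exactly one choice edge for each free variable, and its cost is $\Theta|Z|-\alpha(H)$.

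Both $n^{4/3}/\log^{5/3}n$ and $n\log K/\log n$ are $O(N)$. Either of the two running times would compute $\alpha(H)$ in time $2^{o(N)}$. $\square$

## 7. Conclusion

No addition of inequalities or variables to the formulation of [11] can give, for all Euclidean instances, a complete description of size $2^{O(n^{4/3-\epsilon})}$ for a fixed $\epsilon>0$. For integer lengths and $n^C\le K\le2^{n^{1/3}}$, the worst-case size has logarithm $n\log K$ up to polylogarithmic factors. In particular, polynomially bounded lengths cannot produce an exponent above $O(n\log^3n)$.

Three questions are left open. The polylogarithmic gaps remain. For unrestricted $K$, our bounds place the power of $n$ in the exponent between $4/3$ and $3/2$. Finally, the lower bounds on running time use costs that differ from the lengths, and we do not know whether they persist on complete graphs when the two coincide.
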